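# On Equality in the Strong Form of Han's Inequality: A Short Proof via Tight Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jakhar, Kurri, Chillara, and Prabhakaran (2026) decomposed the gap in the strong fractional inequality of Madiman and Tetali (2010). They deduced that the strong form of Han's inequality for $k$-element subsets, $2\le k\le n-1$, is tight exactly when $X_2,\dots,X_n$ are conditionally independent given $X_1$. We give short, self-contained proofs of both results, for discrete or jointly continuous variables with finite subset entropies. The gap is a weighted sum of values of one nonnegative submodular function, whose zeros are closed under intersection. This observation also yields the equality conditions for every fractional partition. Finally, we shorten the equality analysis of the strong Loomis–Whitney-type inequality for finite sets and compact bodies in $\mathbb R^d$, $d\ge3$.

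## I. Introduction

Han's inequality [1] and Shearer's lemma [2] bound a joint entropy by entropies of subsets of the variables. Madiman and Tetali [3] proved a weighted version of these bounds, called the weak form, and a strong form in which each subset is conditioned on the variables that precede it. Equality and stability in the weak form were studied by Ellis *et al.* [4] and by Jakhar *et al.* [5].

For the strong form, Jakhar *et al.* [6] recently obtained a decomposition of the gap and, in Han's case, the equality conditions. Their argument has three stages. The gap is first expressed through conditional weak-form gaps, using Pascal's rule and a telescoping sum. The equality theorem of [5] is then applied to these gaps. For the converse, conditional independence is propagated to every term of the decomposition. They apply the result to a projection inequality of Balister and Bollobás [7].

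In this work, we derive these results from the function
$$f(T)=H(X_T)-\sum_{i\in T}H(X_i\mid X_{[1:i-1]}),$$
assuming throughout that all subset entropies are finite. Our contributions are as follows:

- We prove the gap decomposition [6, Theorem 3] and its stability corollary by grouping the values of $f$ (Theorem 1 and Corollary 1). No binomial recurrence or telescoping is needed.
- We prove the equality conditions for the strong form of Han's inequality, $2\le k\le n-1$ [6, Corollary 2], from the fact that $\{1,i\}$ is the intersection of the $k$-sets containing it (Theorem 2). The proof uses neither Theorem 1 nor any equality theorem for the weak form. The same argument applies to every fractional partition (Theorem 3), whereas [6] states equality conditions for the strong form only in Han's case.
- We give one proof of the equality conditions for the projection inequality, $d\ge 3$, that covers both finite sets and bodies [6, Theorems 5 and 7] (Theorem 4). Fatou's lemma replaces the long approximation argument in [6, Claim 1].

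The ingredients are classical. Comparing $H(X_T)$ with the chain-rule increments underlies the proof of Shearer's lemma by Llewellyn and Radhakrishnan [8], as well as [3]. The bound $f(S\cup({<}S))\ge0$ used below appears in [7, arXiv version, Theorem 4], and that paper also derives the strong form by taking unions and intersections of the sets $S\cup({<}S)$. In polymatroid theory, the increments form Edmonds' greedy vector, and the zeros of $f$ are its *tight sets*, which are known to form a lattice [9], [10]. What we add is the use of this closure property to settle equality in the strong form. The extremal graph results of [6] are independent of this question and are not treated here.

## II. Preliminaries

*Notation:* We write $[a:b]=\{a,\dots,b\}$ and $X_T=(X_i)_{i\in T}$. For $S\subseteq[1:n]$, let ${<}S$ be the initial segment of indices smaller than all members of $S$, and put
$$\widehat S=S\cup({<}S).$$
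Thus $1\in\widehat S$ always, and $\widehat S=S$ whenever $1\in S$. The family of all $k$-subsets of $[1:n]$ is $\mathcal C_k$.

The variables $X_1,\dots,X_n$ are either discrete or have a joint density, and $H$ denotes entropy or differential entropy accordingly. Every $H(X_T)$ is assumed finite. We use the chain rule and the nonnegativity of relative entropy, with its equality case. The latter includes the nonnegativity of conditional mutual information.

**Definition 1.** A *fractional partition* of $V\subseteq[1:n]$ is a function $\gamma:\mathcal F\to[0,\infty)$ on a family of subsets of $V$ such that $\sum_{S\ni i}\gamma(S)=1$ for each $i\in V$. Following [6], we write
$$(\mathcal F,\gamma)\text{-MI}(X_V\mid Z)=\sum_{S\in\mathcal F}\gamma(S)H(X_S\mid Z)-H(X_V\mid Z)$$
and, when $V=[1:n]$,
$$\operatorname{Gap}(\mathcal F,\gamma)=\sum_{S\in\mathcal F}\gamma(S)H(X_S\mid X_{<S})-H(X_{[1:n]}).$$

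The strong form [3] states that $\operatorname{Gap}(\mathcal F,\gamma)\ge0$. Han's case is $\mathcal F=\mathcal C_k$ with $\gamma\equiv1/\binom{n-1}{k-1}$, and we abbreviate its gap to $\operatorname{Gap}_k$.

Set
$$h_i=H(X_i\mid X_{[1:i-1]}),\qquad f(T)=H(X_T)-\sum_{i\in T}h_i .$$

**Lemma 1.** For $T,U\subseteq[1:n]$ and every fractional partition $\gamma$ of $[1:n]$,
$$f(T)=\sum_{i\in T}I\big(X_i;X_{[1:i-1]\setminus T}\mid X_{[1:i-1]\cap T}\big)\ \ge\ 0,\tag{1}$$
$$f(T\cap U)\le f(T)+f(U),\tag{2}$$
$$\operatorname{Gap}(\mathcal F,\gamma)=\sum_{S\in\mathcal F}\gamma(S)f(\widehat S).\tag{3}$$

*Proof.* The $i$-th summand in (1) equals $H(X_i\mid X_{[1:i-1]\cap T})-h_i$, so (1) is the chain rule for $H(X_T)$. For (2), observe that
$$f(T)+f(U)-f(T\cap U)=f(T\cup U)+I(X_{T\setminus U};X_{U\setminus T}\mid X_{T\cap U})\ge0 .$$
Finally, $f$ vanishes on initial segments by the chain rule, so
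$$f(\widehat S)=f(\widehat S)-f({<}S)=H(X_S\mid X_{<S})-\sum_{i\in S}h_i .$$
Multiply by $\gamma(S)$ and sum. Each $h_i$ receives total weight $1$, and $\sum_ih_i=H(X_{[1:n]})$. This gives (3). ∎

In particular, (1) and (3) prove the strong form for fractional partitions.

## III. Gap Decomposition, Stability, and Equality Conditions

We begin with the decomposition. For $k\in[2:n-1]$ and $j\in[1:n-k]$, let $\mathcal F_j$ be the family of $(k-1)$-subsets of $[j+1:n]$. Each index in $[j+1:n]$ lies in
$$b_j=\binom{n-j-1}{k-2}$$
of these sets, so $\gamma_j\equiv1/b_j$ is a fractional partition of $[j+1:n]$.

**Theorem 1** ([6, Theorem 3]).

1) For every fractional partition $\gamma$ of $[1:n]$,
$$\operatorname{Gap}(\mathcal F,\gamma)=\sum_{S\in\mathcal F}\gamma(S)\sum_{i\in S}I\big(X_i;X_{([1:i-1]\cap S^{\mathrm c})\setminus(<S)}\mid X_{([1:i-1]\cap S)\cup(<S)}\big).$$

2) For $k\in[2:n-1]$,
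$$\operatorname{Gap}_k=\sum_{j=1}^{n-k}\frac{b_j}{\binom{n-1}{k-1}}\,(\mathcal F_j,\gamma_j)\text{-MI}(X_{[j+1:n]}\mid X_{[1:j]}).$$

**Corollary 1** ([6, Corollary 1]). If $k\in[2:n-1]$ and $\operatorname{Gap}_k\le\varepsilon$, then
$$(\mathcal F_1,\gamma_1)\text{-MI}(X_{[2:n]}\mid X_1)\le\frac{n-1}{k-1}\,\varepsilon .$$

Part 1 is the chain-rule computation of [6], here contained in Lemma 1. Part 2 is (3) with the sets grouped by their least element. Both statements are proved in Appendix A.

**Theorem 2** ([6, Corollary 2]). Let $k\in[2:n-1]$. Then $\operatorname{Gap}_k=0$ if and only if $X_2,\dots,X_n$ are conditionally independent given $X_1$.

If the gap is zero, then $f$ vanishes on all $k$-sets containing $1$, and hence on their intersections $\{1,i\}$. This explains why the condition does not depend on $k$. The proof is in Appendix B.

Intersections can be taken in any family. Given a fractional partition $\gamma$ of $[1:n]$, let $\gamma_{\min}$ be its least positive value, and define
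$$P_i=[1:i-1]\cap\bigcap_{S\ni i,\ \gamma(S)>0}\widehat S,\qquad J_i=I\big(X_i;X_{[1:i-1]\setminus P_i}\mid X_{P_i}\big).$$

**Theorem 3.** For every fractional partition $\gamma$ of $[1:n]$,
$$\gamma_{\min}\max_iJ_i\ \le\ \operatorname{Gap}(\mathcal F,\gamma)\ \le\ \sum_{i=1}^nJ_i .$$
Hence the gap is zero if and only if each $X_i$ is conditionally independent of $X_{[1:i-1]\setminus P_i}$ given $X_{P_i}$.

In other words, equality holds exactly for the Bayesian networks with parent sets $P_1,\dots,P_n$. The proof is in Appendix C.

**Example 1.** For $\mathcal C_k$ with $k\in[2:n-1]$, we have $P_i=\{1\}$ for all $i\ge2$, which is Theorem 2. For the family $\{1,2\},\{2,3\},\{3,4\},\{1,4\}$ with weights $1/2$, we have $P_2=P_4=\{1\}$ and $P_3=\{1,2\}$. Equality then means that $X_4$ is conditionally independent of $(X_2,X_3)$ given $X_1$.

## IV. Application to the Strong Loomis–Whitney-Type Inequality

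A *body* is a compact subset of $\mathbb R^d$ equal to the closure of its interior. Let $K\subseteq\mathbb R^d$ be either a finite set or a body. In each dimension, $|\cdot|$ denotes counting measure in the first case and Lebesgue measure in the second. For counting measure, "almost every" means "every".

Let $K_{-i}$ be the projection of $K$ that omits coordinate $i$, and put
$$K_t=\{x\in\mathbb R^{d-1}:(t,x)\in K\},\qquad M=\operatorname*{ess\,sup}_t|K_t| .$$
The inequality below is that of [7], in the form stated in [6, Theorems 4 and 6]. The equality conditions are those of [6, Theorems 5 and 7].

**Theorem 4.** Let $d\ge3$, and let $K\subseteq\mathbb R^d$ be a finite set or a body. Then
$$|K|^{d-1}\le M\prod_{i=2}^d|K_{-i}| .\tag{4}$$
Equality holds if and only if there are constants $\ell_2,\dots,\ell_d>0$ such that, for almost every $t$ with $|K_t|>0$, some measurable sets $A_t^{(2)},\dots,A_t^{(d)}\subseteq\mathbb R$ satisfy
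$$\Big|K_t\,\triangle\prod_{i=2}^dA^{(i)}_t\Big|=0,\qquad |A_t^{(i)}|=\ell_i\quad(i\in[2:d]).\tag{5}$$

For a finite set, (5) says that the nonempty slices are Cartesian products whose $i$-th factors all have the same size.

Necessity follows as in [6], by applying Theorem 2 to a uniform point of $K$. For sufficiency, we keep the idea of [6, Claim 1] that every nonempty fiber in direction $i$ has measure at least $\ell_i$. We obtain this from upper semicontinuity of the fiber measure, after which no further entropy computation is needed. The proof is in Appendix D.

## Appendix A: Proofs of Theorem 1 and Corollary 1

*Proof of Part 1).* Substitute (1) into (3). The summands with $i\in({<}S)$ vanish, because then $[1:i-1]\subseteq\widehat S$. Those with $i\in S$ are the stated terms.

*Proof of Part 2).* Let $j\le n-k$. The $k$-sets with least element $j$ are the sets $S=\{j\}\cup A$ with $A\in\mathcal F_j$, and for them $\widehat S=[1:j]\cup A$. Therefore
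$$\begin{aligned}\sum_{S\in\mathcal C_k:\ \min S=j}f(\widehat S)&=\sum_{A\in\mathcal F_j}\Big(H(X_A\mid X_{[1:j]})-\sum_{i\in A}h_i\Big)\\&=b_j\cdot(\mathcal F_j,\gamma_j)\text{-MI}(X_{[j+1:n]}\mid X_{[1:j]}),\end{aligned}\tag{6}$$
where the first equality uses $f([1:j])=0$. The second holds because each $i>j$ lies in $b_j$ of the sets $A$, and $\sum_{i>j}h_i=H(X_{[j+1:n]}\mid X_{[1:j]})$.

The only remaining $k$-set is $S=[n-k+1:n]$, for which $f(\widehat S)=f([1:n])=0$. Summing (6) over $j$ and applying (3) proves Part 2. ∎

*Proof of Corollary 1.* By (1) and (6), all terms in Part 2 are nonnegative. Keep the term $j=1$, whose coefficient is $\binom{n-2}{k-2}/\binom{n-1}{k-1}=\frac{k-1}{n-1}$. ∎

## Appendix B: Proof of Theorem 2

Suppose that $\operatorname{Gap}_k=0$. By (1) and (3), $f(S)=0$ for every $k$-set $S$ containing $1$. Fix $i\ge2$. Since $2\le k\le n-1$, each index outside $\{1,i\}$ is omitted by some $k$-set containing $\{1,i\}$. So $\{1,i\}$ is an intersection of such sets, and (1) and (2) give $f(\{1,i\})=0$. That is, $H(X_i\mid X_1)=h_i$. Summing over $i$ yields
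$$\sum_{i=2}^nH(X_i\mid X_1)=H(X_{[2:n]}\mid X_1).$$
The difference of the two sides is the average relative entropy between the conditional law of $X_{[2:n]}$ given $X_1$ and the product of its marginals. Hence $X_2,\dots,X_n$ are conditionally independent given $X_1$.

Conversely, conditional independence gives, for every $T\ni1$,
$$H(X_T)=H(X_1)+\sum_{i\in T\setminus\{1\}}H(X_i\mid X_1)=\sum_{i\in T}h_i .$$
Every $\widehat S$ contains $1$, so all terms of (3) vanish. ∎

## Appendix C: Proof of Theorem 3

Fix $i$, and let $D$ be the intersection of the sets $\widehat S$ with $S\ni i$ and $\gamma(S)>0$. Then $i\in D$ and $[1:i-1]\cap D=P_i$, so $J_i$ is one of the summands of $f(D)$ in (1). By (2) and (3),
$$J_i\le f(D)\le\sum_{S\ni i,\ \gamma(S)>0}f(\widehat S)\le\frac{\operatorname{Gap}(\mathcal F,\gamma)}{\gamma_{\min}} .$$

For the upper bound, let $S\ni i$ have positive weight. Since $P_i\subseteq[1:i-1]\cap\widehat S$, the $(S,i)$ term in Part 1 of Theorem 1 satisfies
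$$H(X_i\mid X_{[1:i-1]\cap\widehat S})-h_i\le H(X_i\mid X_{P_i})-h_i=J_i .$$
Summing with the weights $\gamma(S)$ gives $\operatorname{Gap}(\mathcal F,\gamma)\le\sum_iJ_i$. ∎

## Appendix D: Proof of Theorem 4

The empty set is trivial, so assume $K\ne\emptyset$. Then $0<|K|<\infty$. In the finite case, all integrals below are finite sums.

For $i\in[2:d]$ and $y\in\mathbb R^{d-1}$, let $L_i(y)$ be the measure of the fiber of $K$ over $y$ in direction $i$. If $K_t$ agrees with $\prod_jA_t^{(j)}$ up to a null set, Fubini's theorem gives
$$L_i(t,z)=|A_t^{(i)}|\cdot\mathbf 1\Big\{z\in\prod_{j\ne i}A_t^{(j)}\Big\}\quad\text{for almost every }z\in\mathbb R^{d-2}.\tag{7}$$

*The inequality.* Let $X$ be uniform on $K$. Its marginal densities are bounded and supported on sets of finite measure, so all subset entropies are finite. Write $X_{-i}=X_{[1:d]\setminus\{i\}}$. This vector has density $L_i/|K|$, which vanishes outside $K_{-i}$. Given $X_1=t$, the vector $X_{[2:d]}$ is uniform on $K_t$. Taking $n=d$ and $k=d-1$, we obtain
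$$\begin{aligned}(d-1)\big(\log|K|+\operatorname{Gap}_{d-1}\big)&=H(X_{[2:d]}\mid X_1)+\sum_{i=2}^dH(X_{-i})\\&\le\log M+\sum_{i=2}^d\log|K_{-i}|,\end{aligned}\tag{8}$$
where the last step holds term by term, because the uniform law uniquely maximizes entropy on a set of finite positive measure. Since $\operatorname{Gap}_{d-1}\ge0$, this proves (4).

*Necessity.* Equality in (4) forces $\operatorname{Gap}_{d-1}=0$ and makes each $X_{-i}$ uniform on $K_{-i}$.

By Theorem 2, for almost every $t$ with $|K_t|>0$, the density $\mathbf 1_{K_t}/|K_t|$ equals the product of its marginals almost everywhere. Let $A_t^{(i)}$ be the set where the marginal of coordinate $i$ is positive. Then $K_t$ agrees with $\prod_iA_t^{(i)}$ up to a null set, and each factor has positive measure.

Uniformity of $X_{-i}$ gives $L_i\in\{0,\ell_i\}$ almost everywhere, where $\ell_i=|K|/|K_{-i}|$. By (7), $L_i(t,\cdot)$ takes the positive value $|A_t^{(i)}|$ on a set of positive measure. Fubini's theorem therefore gives $|A_t^{(i)}|=\ell_i$ for almost every such $t$, which is (5).

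*Sufficiency.* Assume (5). Then $M=\prod_{i=2}^d\ell_i$. By (7) and Fubini's theorem, $L_i\in\{0,\ell_i\}$ almost everywhere, since slices of measure zero contribute only the value $0$ almost everywhere. We claim that
$$L_i(y)\ge\ell_i\qquad\text{for every }y\in K_{-i}.\tag{9}$$

For a finite set this is immediate, since $L_i>0$ on $K_{-i}$. For a body, let $U$ be the projection of the interior of $K$. The set $U$ is open and dense in $K_{-i}$, and $L_i>0$ on $U$. Thus $L_i=\ell_i$ almost everywhere on $U$, and hence on a dense subset of $K_{-i}$.

Given $y\in K_{-i}$, choose $y_r\to y$ in this subset, and write $(y,u)$ for the point with $u$ inserted as coordinate $i$. As $K$ is closed, $\limsup_r\mathbf 1_K(y_r,u)\le\mathbf 1_K(y,u)$ for every $u$. As $K$ is bounded, the reverse Fatou lemma applies and gives
$$\ell_i=\limsup_r\int\mathbf 1_K(y_r,u)\,du\le\int\mathbf 1_K(y,u)\,du=L_i(y).$$
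This proves (9).

Integrating (9) over $K_{-i}$ gives $\ell_i|K_{-i}|\le|K|$. Therefore
$$M\prod_{i=2}^d|K_{-i}|=\prod_{i=2}^d\ell_i|K_{-i}|\le|K|^{d-1},$$
and equality holds in (4). ∎
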